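\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{The Price of Bribe-Proof Invitations\\ for Procurement Auctions in Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how strong the incentive to invite can be in a networked procurement auction. The mechanisms of Guo, Hao and Li leave suppliers indifferent about inviting their neighbours, so a rival can buy a supplier's silence with an arbitrarily small bribe. We prove lower bounds on the social cost ratio of every individually rational, incentive compatible and weakly budget balanced mechanism that prevents this, randomized or not. For one task on layered networks of depth $d$, ratio $d$ is easy to obtain if bribes are ignored. Resisting a bribe between two suppliers forces ratio $2^{\Omega(\sqrt d)}$. For homogeneous tasks on trees of depth $d\ge4$, the best ratio against cartels of $s\ge3$ suppliers is $s^{\Theta(d)}$. Against all cartels, on trees of fixed depth $d\ge2$ with at most $n$ suppliers, it is $\Theta(n^{1-1/(d-1)})$ for one task and $\Theta(n^{1-1/d})$ for at least $n^{1/d}$ homogeneous tasks. On arbitrary networks it is $\Theta(n)$, also for heterogeneous tasks when running time is unrestricted. The matching mechanisms are deterministic and are given the bounds $d$, $s$ or $n$. They protect against withheld invitations, not against collusive cost reports.
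\end{abstract}

\section{Introduction}

A requester who needs some work done usually knows only a few of the people who could do it. The others hear about the job only if someone tells them, and whoever tells them gains a competitor. Diffusion auctions, introduced by Li \textit{et al.} \cite{li2017}, address this conflict by making it a dominant strategy both to bid truthfully and to invite every neighbour.

Guo, Hao and Li \cite{guo2022} brought this idea to the procurement of several tasks. Their mechanisms, RAN-HM for homogeneous tasks and RAN-HT for heterogeneous tasks, divide the suppliers by distance from the requester and buy from one sub-market after another. A supplier's invitations affect only later sub-markets, so they have no effect on her own utility. That paper ends by asking for a truthful mechanism with a strong incentive to propagate.

There is a concrete reason to want one. The inviter may be indifferent, but the suppliers who would compete with her friend are not, and they can pay her to keep quiet. A tiny reward for inviting does not stop them. We therefore read ``strong'' as follows: \emph{an invitation should be worth at least as much to its sender as its suppression is worth to those who might bribe her}. We show how far the mechanisms of \cite{guo2022} can be improved in this direction.

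Earlier impossibility results concern a single deviating agent. Exact efficiency is incompatible with individual rationality, truthfulness and budget balance \cite{takanashi2019,li2020}, and further limits are known for mechanisms without rewards \cite{fang2023} and for Sybil-proof mechanisms \cite{chen2022}. Guo \textit{et al.} \cite{guo2025} develop the theory of monotone allocation on networks, where mechanisms that leave inviters indifferent are called degenerated.

The closest work on groups gives positive results for forward auctions. The referral mechanism of Jeong and Lee \cite{jeong2024} is core-selecting and offers partial protection against collusion, but it is not truthful in the bids. Zhang \textit{et al.} \cite{zhang2026} define a notion of collusion for diffusion auctions and give a randomized mechanism that resists it. In query incentive networks, Tang and Zhang \cite{tang2023} study agents who collude by posing as one. Our definition adapts the bribe-proofness of Schummer \cite{schummer2000}. Since resisting all collusive bids with side payments essentially forces posted prices \cite{goldberg2005}, we let a cartel do nothing except withhold invitations. Our lower bounds therefore hold for every stronger notion too. To our knowledge, the cost of resisting such bribes has not been bounded before.

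We measure a mechanism by the worst-case ratio of its social cost to the optimum, and we require individual rationality, incentive compatibility and weak budget balance throughout. For one task and depth $d$, the VCG mechanism with a lowered reserve has ratio $d$ (Section~\ref{sec:vcg}). Bribes change this as follows.

\begin{itemize}
\item \emph{Two suppliers.} On layered networks of depth $d$, the ratio is at least $2^{\Omega(\sqrt d)}$ (Theorem~\ref{thm:pair}).
\item \emph{Cartels of $s\ge3$ suppliers.} For homogeneous tasks on trees of depth $d\ge4$, the best ratio is $s^{\Theta(d)}$ (Theorems~\ref{thm:triple} and~\ref{thm:small}). Here and in the previous item the number of suppliers is unrestricted.
\item \emph{All cartels, on trees.} For $\tau$ homogeneous tasks, depth $d\ge2$ and at most $n$ suppliers, the best ratio is within a factor $80d$ of
\begin{equation}\label{eq:lambda}
\Lambda=t^{1/(d-1)}\,n^{1-1/(d-1)},\qquad\text{where } t=\min\{\tau,\lfloor n^{1/d}\rfloor\}
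\end{equation}
(Theorems~\ref{thm:full-lb} and~\ref{thm:full-ub}).
\item \emph{All cartels, on all networks.} With at most $n$ suppliers and no limit on running time, the best ratio is between $n/32$ and $n$, for either kind of task (Theorem~\ref{thm:linear}).
\end{itemize}

The first two lower bounds do not depend on the choice of objective. They show that the requester must sometimes turn down, with probability above one half, the only supplier who is cheaper than herself, although that supplier's cost is a vanishing fraction of the reserve. RAN-HM and RAN-HT always hire such a supplier.

Section~\ref{sec:model} gives the model. Section~\ref{sec:vcg} shows how the existing mechanisms can be bribed and why protective rewards accumulate. Section~\ref{sec:single} proves the lower bounds for small cartels. Sections~\ref{sec:hom} and~\ref{sec:het} treat homogeneous and heterogeneous goods.

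\section{Networked Reverse Auction Model with Bribes}\label{sec:model}

We use the model of \cite{guo2022}. A finite directed graph $G$ contains a requester $p$ and some suppliers, who carry arbitrary distinct names. Supplier $i$ has a public ability $a_i$, a private cost $c_i\ge0$ and a private set of out-neighbours. She reports a cost and invites a subset of these neighbours. The \emph{participants} are the suppliers reachable from $p$ along invitations. A mechanism sees only the participants and their reports. It gives each an allocation $\pi_i$ and a payment $x_i$, and her utility is $x_i-c_i\pi_i$. Non-participants have utility $0$.

With \emph{homogeneous goods}, the requester needs $\tau$ units and can produce each herself at a reserve cost, normalized to $1$. Supplier $i$ can produce up to $a_i\in\{1,\dots,\tau\}$ units, at cost $c_i$ each. With \emph{heterogeneous goods}, there are $k$ tasks with reserve costs $\bar v(e)>0$. A hired supplier ($\pi_i=1$) performs the bundle $a_i$ at total cost $c_i$. In both cases the requester does whatever is left, and $V$ denotes the total reserve cost.

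An \emph{instance} is a network with abilities and costs. We write $u_i(G)$ for the utility of $i$ when everyone is truthful. Mechanisms may be randomized, in which case allocations, payments and utilities are expectations.

\begin{definition}
A mechanism is \textbf{individually rational} (IR) if truthful suppliers have non-negative utility. It is \textbf{incentive compatible} (IC) if reporting the true cost and inviting all neighbours is a dominant strategy. It is \textbf{weakly budget balanced} (WBB) if $\sum_i x_i\le V$. We call it \textbf{valid} if it is IR, IC and WBB.
\end{definition}

The mechanisms we construct meet a stricter budget: their payments never exceed the reserve cost of the tasks actually outsourced.

\begin{definition}
The social cost is the total production cost of the suppliers and the requester. A mechanism has \textbf{ratio} $\rho\ge1$ if, in every instance, its social cost is at most $\rho$ times the minimum $\mathrm{OPT}$ achievable with the participants.
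\end{definition}

\begin{definition}
A mechanism is \textbf{$s$-bribe-proof} if
\begin{equation}\label{eq:bp}
\sum_{j\in C}u_j(G)\ \ge\ \sum_{j\in C}u_j(G')
\end{equation}
whenever $C$ is a set of at most $s$ suppliers and $G'$ arises from the instance $G$ by deleting some out-edges of one member of $C$. We call $C$ a \textbf{cartel}. The mechanism is \textbf{fully bribe-proof} if this holds for all $s$.
\end{definition}

For $s=1$ the condition follows from IC. For $s=2$ it says that no supplier can profitably pay another to withhold invitations. Repeated use of \eqref{eq:bp} covers the case in which several members withhold.

A network is \emph{layered of depth $d$} if its suppliers lie in layers $1,\dots,d$, some possibly empty, $p$ forms layer $0$, and every edge goes from one layer to the next. The layers are then the sub-markets of \cite{guo2022}. Trees rooted at $p$ are a special case. Both classes are closed under deleting edges. A mechanism \emph{for} a class may depend on the class and needs its properties only there.

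Several of our lower bounds use a \emph{single task} with reserve $1$. Ratio bounds for a single task carry over to any number of tasks of either kind: let every supplier be able to do everything, and read her expected share of the work as a hiring probability. We call a supplier \emph{free} if her cost is $0$ and \emph{dear} if it is $2$.

\begin{definition}
Let $0<\theta\le1$. A single-task mechanism is \textbf{$\theta$-responsive} if a participant with cost $\theta$ is hired with probability at least $1/2$ whenever all other participants are dear.
\end{definition}

RAN-HM and RAN-HT are $\theta$-responsive for every $\theta\le1$.

\begin{lemma}\label{lem:resp}
A single-task mechanism with ratio $\rho$ is $1/(2\rho)$-responsive. In a valid $\theta$-responsive mechanism, a free participant has utility at least $\theta/2$ whenever all other participants are dear.
\end{lemma}
\begin{proof}
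Let one participant have cost $1/(2\rho)$ and let the rest be dear. The expected social cost is at most $1/2$, and every outcome that does not hire her costs at least $1$. This proves the first claim. For the second, IR implies that the report $\theta$ is paid at least $\theta/2$, and a free supplier can make that report.
\end{proof}

\section{VCG and Market Division under Bribes}\label{sec:vcg}

As a point of comparison, take one task and a layered network of depth $d$, and run the network VCG mechanism of \cite{li2017} as if the reserve were $1/d$. Each supplier's utility is the saving that would be lost without her and those who depend on her invitations. This mechanism is IR and IC, and it has ratio $d$. Only suppliers on one path to the winner are paid, each at most $1/d$, so it is WBB. Without bribes, the loss is thus at most linear in the depth.

\subsection{A Counterexample for the Existing Mechanisms}

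\begin{example}\label{ex:two}
There is one task, and the network consists of the paths $p\to a\to a'$ and $p\to b\to b'$. Suppliers $a,b$ are dear and $a',b'$ are free.
\end{example}

Under RAN-HM, RAN-HT and VCG, competition between $a'$ and $b'$ leaves every supplier with utility $0$. If $b$ withholds her invitation, she loses nothing and $a'$ is paid the reserve. So $a'$ can bribe $b$ with any small amount.

Changing the payments of RAN-HM or RAN-HT cannot repair this. If a lone supplier with cost at most $1$ is always hired, then IR and IC give a lone free supplier utility at least $1$. Now \eqref{eq:bp} requires $u_b+u_{a'}\ge1$ and $u_a+u_{b'}\ge1$ in Example~\ref{ex:two}, which is twice the budget.

\subsection{Why Rewards Accumulate}

An inviter must be paid for what her invitation takes from others. Her reward can in turn be taken away by somebody else's invitation, so that person must be paid for it too. The next lemma measures this feedback.

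Fix an instance with $m$ disjoint sets of suppliers, called \emph{teams}, each having $q\ge1$ designated members, called \emph{switches}. In one step of the \emph{elimination process}, we choose a surviving team and one of its switches uniformly at random. We delete all out-edges of that switch, and her team no longer survives. Let $R_j$ be the expected total utility of the surviving teams when $j$ of them remain.

\begin{lemma}\label{lem:team}
Suppose that utilities are non-negative and that \eqref{eq:bp} holds for all cartels contained in the union of the teams. Then, for $1\le j\le m$,
\[
R_m\ \ge\ \Big(\frac{m+1}{j+1}\Big)^{1-1/q}R_j .
\]
\end{lemma}
\begin{proof}
Put $\alpha=1-1/q$. Suppose $j\ge2$ teams survive, with total utility $R$. The chosen team holds $R/j$ on average, and the chosen switch holds at most $R/(jq)$ on average. Apply \eqref{eq:bp} to the cartel formed by this switch and the other $j-1$ teams. We obtain
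\[
R_{j-1}\le\Big(1-\frac1j+\frac1{jq}\Big)R_j=\Big(1-\frac\alpha j\Big)R_j\le\Big(\frac{j}{j+1}\Big)^{\alpha}R_j ,
\]
where the last step is Bernoulli's inequality. The product telescopes.
\end{proof}

\section{Networked Procurement Auction for a Single Task}\label{sec:single}

In this section we fix a valid, $\theta$-responsive, $s$-bribe-proof mechanism, for layered networks of depth $d$ or for trees of depth $d$. Every supplier is free or dear. We use only \eqref{eq:bp} and the following two facts.
\begin{itemize}
\item[(U1)] Utilities are non-negative and sum to at most $1$ (by IR and WBB).
\item[(U2)] If exactly one participant is free, her utility is at least $\theta/2$ (by Lemma~\ref{lem:resp}).
\end{itemize}

We may assume that the utilities are \emph{symmetric}, that is, invariant under isomorphisms of the network of participants that preserve costs. To see this, average them over a uniformly random assignment of distinct names from $\{1,\dots,J\}$. There are countably many isomorphism types and all averages lie in $[0,1]$. So along a subsequence $J\to\infty$ they all converge. The limit is symmetric and satisfies \eqref{eq:bp}, (U1) and (U2).

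\begin{definition}
A \textbf{gadget} $H$ is a layered network of free and dear suppliers whose first layer is one supplier, the \textbf{head}. Its height is its number of layers. An instance \textbf{contains $H$ alone} if it contains a copy of $H$ such that the head participates, no edge leaves the copy, all edges entering the copy end at the head, and no participant outside the copy is free. The gadget is \textbf{$X$-rich} if the head has utility at least $X$ in every instance of the class that contains $H$ alone.
\end{definition}

By (U2), a single free supplier is a $\theta/2$-rich gadget. By (U1), no gadget that fits in the class is $X$-rich with $X>1$. We will build richer gadgets from poorer ones until these facts conflict.

\subsection{A Bribe between Two Suppliers}

Place many copies of a rich gadget below a new head $b$. As $b$ brings in more copies, the head of the first copy loses nearly all her utility, and $b$ must be paid for that loss. This alone only moves utility upwards. To multiply it, we let $b$ reach each copy through a line of intermediaries, each of whom must be paid for the same loss. Then $b$ makes the intermediaries redundant one after another, and must be paid for their losses as well.

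\begin{lemma}\label{lem:double}
Let $s=2$ and let the class be the layered networks of depth $d$. Put $L=\lceil8/\theta\rceil$ and $q=\lfloor\log_{6/5}(2L^2)\rfloor+2$. If $H$ is $X$-rich with $X\ge\theta/2$, then there is a $2X$-rich gadget $H'$ whose height is larger by $q+1$.
\end{lemma}
\begin{proof}
Put $\eta=1/L^2$ and $M=80L^2$.

\emph{Construction.} A \emph{funnel} has levels $0,\dots,q$. Level $q$ is the head of a copy of $H$, and the rest of that copy follows below. Every supplier at level $t\ge1$ has $M$ in-neighbours at level $t-1$, who have no other out-edge. The suppliers at levels $0,\dots,q-1$ are dear, and those at level $0$ are the \emph{entrances}. In each funnel we fix a path $v_0\to v_1\to\dots\to v_q$, with $v_t$ at level $t$.

For $0\le t<q$, a \emph{stub of type $t$} is a copy of the part of a funnel from which $v_t$ can be reached, including $v_t$ but not her out-edge. The gadget $H'$ consists of $M$ funnels, $M$ stubs of each type, and a dear head $b$ with an edge to every entrance.

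Fix an instance that contains $H'$ alone. We say that $b$ opens a funnel \emph{in shape $t$} if she invites exactly those of its entrances from which $v_t$ can be reached. We need three observations, each for $t<q$.
\begin{itemize}
\item By withholding invitations, $b$ can turn shape $t+1$ into shape $t$.
\item In shape $t+1$, supplier $v_t$ is one of $M$ symmetric suppliers, so her utility is at most $1/M$.
\item In shape $t$, if $v_t$ withholds her invitation, the participants of the funnel form a stub of type $t$.
\end{itemize}

Let $\mathbf m=(m_0,\dots,m_q)$ with $m_0\ge1$. Let $b$ open $m_t$ funnels in shape $t$, for each $t$. For each type independently, let her also invite all entrances of a number of stubs that is uniform on $\{0,\dots,M-1\}$. She invites nobody else. Write $B(\mathbf m)$ for the expected utility of $b$, and $P(\mathbf m)$ for that of $v_q$ in a funnel of shape $0$. By symmetry, the choice of this funnel does not matter.

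Let $\mathbf e_t$ denote the unit vectors. The function $B$ takes values in $[0,1]$ and is non-decreasing by \eqref{eq:bp}. The richness of $H$ and (U1) give
\begin{equation}\label{eq:P}
P(\mathbf e_0)\ge X,\qquad P(\mathbf m)\le1/m_0 .
\end{equation}

\emph{Opening one more funnel.} Fix $\mathbf m$ and put $\ell_t=P(\mathbf m)-P(\mathbf m+\mathbf e_t)$. Open one more funnel in shape $t<q$. Apply \eqref{eq:bp} to its supplier $v_t$, who withholds her invitation, and to $v_q$ of an old funnel of shape $0$. After the deviation the state is $\mathbf m$ with one extra stub of type $t$. Shifting a uniform variable on $\{0,\dots,M-1\}$ by one changes the expectation of a $[0,1]$-valued function by at most $1/M$. Hence the expected utility of $v_t$ in state $\mathbf m+\mathbf e_t$ is at least $\ell_t-1/M$.

Next apply \eqref{eq:bp} to $\{b,v_t\}$, where $b$ turns shape $t+1$ into shape $t$. This gives
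\[
B(\mathbf m+\mathbf e_{t+1})+\frac1M\ \ge\ B(\mathbf m+\mathbf e_t)+\ell_t-\frac1M .
\]
Since $B(\mathbf m+\mathbf e_0)\ge B(\mathbf m)$ and $2/M=\eta/40$, summing yields
\begin{equation}\label{eq:S}
B(\mathbf m+\mathbf e_t)-B(\mathbf m)\ \ge\ T_t:=\sum_{h<t}\Big(\ell_h-\frac\eta{40}\Big),\qquad 1\le t\le q .
\end{equation}
We claim that one of the following holds:
\begin{itemize}
\item[(a)] $\ell_0\le\eta$;
\item[(b)] some $t\in\{1,\dots,q-1\}$ has $T_t\ge\eta/2$ and $T_t\ge4\ell_t$.
\end{itemize}
Suppose both fail. Then $T_1\ge\eta/2$. Whenever $1\le t<q$ and $T_t\ge\eta/2$, we have $\ell_t>T_t/4$, and so $T_{t+1}\ge\frac54T_t-\frac\eta{40}\ge\frac65T_t$. Therefore $T_q\ge(6/5)^{q-1}\eta/2>1$, which contradicts \eqref{eq:S}.

\emph{Opening many funnels.} Start from $\mathbf m=\mathbf e_0$ and repeat the following until $m_0=L$. If (a) holds, add $\mathbf e_0$. Otherwise add $\mathbf e_t$, with $t$ from (b). A step of kind (b) raises $B$ by at least $\eta/2$, so there are at most $2L^2$ such steps. The process therefore ends, and an unopened funnel is always available.

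By \eqref{eq:P}, $P$ falls by at least $X-1/L$ in total. The steps of kind (a) account for at most $L\eta=1/L$ of this fall. So the values $\ell_t$ in the steps of kind (b) sum to at least $X-2/L\ge X/2$. Each such step raises $B$ by at least $4\ell_t$, and no step lowers it. Thus $B\ge2X$ at the end. By \eqref{eq:bp} for $\{b\}$, she has at least this utility when she invites everyone.
\end{proof}

\begin{theorem}\label{thm:pair}
Consider a valid $2$-bribe-proof mechanism for one task on layered networks of depth $d$. If it is $\theta$-responsive, then $\theta\le9\cdot2^{-\sqrt{d/10}}$. Its ratio is at least $2^{\sqrt{d/10}}/18$.
\end{theorem}
\begin{proof}
Start from a single free supplier and apply Lemma~\ref{lem:double} $r=\lfloor\log_2L\rfloor$ times. The result has height $1+r(q+1)$ and is $2^r\theta/2$-rich, where $2^r\theta/2>1$. Its height must therefore exceed $d$. Since $L\ge8$, we have $q+1\le3.81(1+2\log_2L)+3\le10\log_2L$. Hence $d\le10(\log_2L)^2$. Now use $L\le9/\theta$ and Lemma~\ref{lem:resp}.
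\end{proof}

\subsection{Cartels of Three or More Suppliers}

With three members the bound becomes exponential in $d$, and trees suffice.

\begin{theorem}\label{thm:triple}
Let $s\ge3$ and $d\ge2$, and put
\[
\Gamma=\max\Big\{(3/2)^{d-2},\ (\sqrt s/2)^{\lfloor(d-2)/2\rfloor}\Big\}.
\]
Consider a valid $s$-bribe-proof mechanism for one task on trees of depth $d$. If it is $\theta$-responsive, then $\theta\le2/\Gamma$. Its ratio is at least $\Gamma/4$.
\end{theorem}
\begin{proof}
For $2\le h\le d$, let $X_h$ be the supremum of all $X$ for which some tree gadget of height $h$ with a dear head is $X$-rich. Then $X_h\le1$. By Lemma~\ref{lem:resp} it suffices to show that, for heights up to $d$,
\[
X_2\ge\theta/2,\qquad X_{h+1}\ge\tfrac32X_h,\qquad X_{h+2}\ge\tfrac{\sqrt s}2X_h .
\]
In each case the new gadget has a dear head $b$ above $M$ identical branches, and $G$ is any instance containing it alone. By symmetry, each branch has total utility at most $1/M$ in $G$. We let $M\to\infty$ at the end.

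For the first inequality, each branch is one free supplier. If $b$ keeps just one of them, that supplier gets at least $\theta/2$. So \eqref{eq:bp} gives $u_b(G)\ge\theta/2-1/M$.

For the second, each branch is a copy of an $X$-rich gadget $H$ with a dear head. Let $G_2$ be the instance in which $b$ keeps only two branches, with heads $i$ and $j$. In $G_2$, supplier $b$ can leave either copy alone, and $i$ can leave the copy of $j$ alone by inviting nobody. Hence, in $G_2$,
\[
u_b+u_i\ge X,\qquad u_b+u_j\ge X,\qquad u_i+u_j\ge X .
\]
So the three suppliers hold at least $3X/2$ in $G_2$. By \eqref{eq:bp} for $\{b,i,j\}$, we get $u_b(G)\ge3X/2-2/M$.

For the third, each branch is a dear supplier followed by a copy of $H$. This supplier and the head of the copy form a team, and both are switches. Let $b$ keep $m=\lfloor(s-1)/2\rfloor$ branches, and run the elimination process on their teams. When one team is left, its copy of $H$ is alone, so $R_1\ge X$. Lemma~\ref{lem:team} gives $R_m\ge X\sqrt{(m+1)/2}\ge X\sqrt s/2$. The cartel formed by $b$ and the $m$ teams has at most $s$ members. Hence $u_b(G)\ge X\sqrt s/2-m/M$.
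\end{proof}

For $d\ge4$ we have $\Gamma\ge s^{d/20}$: use the first term when $s\le16$ and the second when $s>16$.

\section{Networked Procurement Auction for Homogeneous Goods}\label{sec:hom}

Throughout this section the network is a tree of depth $d\ge2$, and $q=d-1$. The quantities $t$ and $\Lambda$ are those of \eqref{eq:lambda}. They satisfy $t\le\Lambda\le n^{1-1/d}\le n/t$.

\subsection{A Lower Bound for Unrestricted Cartels}

Several units create an additional difficulty. When the cheap supply exactly meets the demand, every cheap supplier earns a rent. One more cheap supplier removes all these rents together, and her inviters must be paid for all of them.

\begin{theorem}\label{thm:full-lb}
Every valid, fully bribe-proof mechanism for $\tau$ homogeneous tasks on trees of depth $d$ with at most $n$ suppliers has ratio $\rho\ge\Lambda/(80d)$.
\end{theorem}
\begin{proof}
Put $m=\lfloor(n-1)/(2d)\rfloor$, so that $m+1\ge n/(2d)$. If $m\le t$, then $\Lambda\le n/t\le4d$ and there is nothing to prove. Assume $m\ge t+1$.

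Attach to $p$ a total of $2m$ disjoint paths of $d$ suppliers, all with ability $a=\lfloor\tau/t\rfloor$. If $ta<\tau$, attach also a free helper with ability $\tau-ta$. Choose $m$ of the paths uniformly at random and make their last suppliers, the \emph{ends}, free. All other suppliers on the paths are dear. The chosen paths are the teams, and the first $q$ suppliers of each are its switches. We use two facts about instances in which some paths have been cut.

\emph{(i) If exactly $t$ free ends participate, each has utility at least $a/(4\rho)$.} Let one of them, $j$, report $z=1/(2\rho)$. The other free suppliers provide only $\tau-a$ units. So the social cost is at least $a-\pi_j$, while $\mathrm{OPT}\le az$. Hence $\pi_j\ge a/2$, and IR gives her a payment of at least $az/2$. IC gives the claim.

\emph{(ii) If exactly $t+1$ free ends participate, each has at most the utility she would have if she alone became dear.} If she has any positive cost, then still $\mathrm{OPT}=0$, so she receives no work. By IC her payment $x$ is the same for all positive costs. With cost $\varepsilon>0$ she could report $0$, so $x$ is at least her utility as a free supplier minus $\varepsilon a$. Let $\varepsilon\to0$.

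Run the elimination process until $t+1$ teams survive. From now on, expectations also cover the initial choice of paths. Let $S$ be the set of participating free ends, and let $U$ be their total utility. Given the network, $S$ is a uniformly random $(t+1)$-subset of the $m+t+1$ participating ends. Choose $j\in S$ uniformly. Given the network and $S\setminus\{j\}$, this $j$ is uniform among $m+1$ ends. In the instance whose free ends are $S\setminus\{j\}$, these $m+1$ ends have total utility at most $\tau$, by IR and WBB. So (ii) gives
\[
\mathbb E[U]\le\frac{(t+1)\tau}{m+1}.
\]

Now take any switch $i$ of a surviving team. Apply \eqref{eq:bp} to $i$, who cuts her path, and the ends of the other $t$ surviving teams. By (i), $u_i+U\ge ta/(4\rho)\ge\tau/(8\rho)$. There are at least $t+1$ such switches, so
\[
\frac{R_{t+1}}{t+1}+\mathbb E[U]\ \ge\ \frac{\tau}{8\rho}.
\]
Since $R_m\le\tau$, Lemma~\ref{lem:team} gives
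\[
\frac1{8\rho}\le\frac1{t+1}\Big(\frac{t+2}{m+1}\Big)^{1-1/q}+\frac{t+1}{m+1}
\le\frac{6d}{t}\Big(\frac tn\Big)^{1-1/q}+\frac{4dt}{n}\le\frac{10d}{\Lambda}.\qedhere
\]
\end{proof}

\subsection{Mechanism Characterization}

Both matching mechanisms lower the reserve, make Clarke payments \cite{clarke1971} among the participants, and spend the remaining budget on bonuses for inviters. They differ in the bonus rule, and hence in how far the reserve must be lowered.

Give supplier $j$ the mass $y_j=a_j/\tau\le1$. For a set $S$ of participants, put $y(S)=\sum_{j\in S}y_j$ and
\[
\mu_j(S)=\min\{1,y(S)\}-\min\{1,y(S\setminus j)\}.
\]
Thus $\mu_j(S)=\min\{y_j,(1-y(S\setminus j))^+\}$ for $j\in S$, and $\mu_j(S)=0$ otherwise. By concavity, $\sum_j\mu_j(S)\le1$. A \emph{bonus rule} gives each participant a number $\beta_j(G,S)\ge0$ that does not depend on whether $j\in S$. Non-participants get $0$. Alg.~\ref{alg} applies the rule at every cost level.

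\begin{algorithm}[h]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{reported tree $G$ and costs, demand $\tau$, target ratio $\rho$, bonus rule $\beta$}
\Output{$\boldsymbol\pi,\boldsymbol x$}
$w\leftarrow1/\rho$\;
For $z\in[0,w]$, let $S_z$ be the set of participants with cost at most $z$\;
Buy up to $\tau$ units from $S_w$, cheapest first, breaking ties by name\;
\For{each participant $j$}{
$\pi_j\leftarrow$ the number of units bought from $j$\;
$x_j\leftarrow c_j\pi_j+\tau\int_0^w\big(\mu_j(S_z)+\beta_j(G,S_z)\big)\,dz$\;
}
\caption{Reverse Auction with Invitation Bonuses}\label{alg}
\end{algorithm}

In what follows, a member $i$ of a cartel $C$ withholds some invitations and turns $G$ into $G'$. We write $S'$ for the members of $S$ who still participate, and $\delta=y(S\setminus S')$. For $j\in S'$, the formula for $\mu_j$ shows that
\begin{equation}\label{eq:loss}
0\le\mu_j(S')-\mu_j(S)\le\min\{1,\delta\},\quad\text{and this difference is $0$ if }y(S')\ge2 .
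\end{equation}

\begin{lemma}\label{lem:frame}
Suppose that, for all $G$, $S$ and all such deviations with $|C|\le s$,
\begin{align}
\sum_{j\in C}\big(\beta_j(G,S)-\beta_j(G',S')\big)&\ge\sum_{j\in C\cap S'}\big(\mu_j(S')-\mu_j(S)\big),\tag{B1}\\
\sum_j\beta_j(G,S)&\le(\rho-1)\min\{1,y(S)\}.\tag{B2}
\end{align}
Then Alg.~\ref{alg} is valid and $s$-bribe-proof, and it has ratio $\rho$.
\end{lemma}
\begin{proof}
The truthful utility of $j$ is $\tau\int_0^w(\mu_j+\beta_j)\,dz\ge0$, which gives IR. Integrating (B1) gives \eqref{eq:bp}.

The allocation maximizes the saving $\sum_j(w-c_j)\pi_j$, and the maximum is $\tau\int_0^w\min\{1,y(S_z)\}\,dz$. So $c_j\pi_j+\tau\int_0^w\mu_j\,dz$ is the Clarke payment for a fixed set of participants. The bonus of $j$ does not depend on her reported cost. Hence the true cost is optimal for each choice of invitations. Given the true cost, inviting everyone is optimal by \eqref{eq:bp}. This proves IC.

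Removing the supply of $j$ lowers the maximum saving by at most $(w-c_j)\pi_j$, so her Clarke payment is at most $w\pi_j$. The number of outsourced units is $Q=\tau\min\{1,y(S_w)\}$. By (B2), the payments total at most $wQ+w(\rho-1)Q=Q$, which gives WBB.

Finally, the allocation minimizes the social cost for reserve $w$, and this minimum is at most $\mathrm{OPT}$. Restoring the reserve to $1$ multiplies the cost by at most $\rho$.
\end{proof}

Against small cartels, we let the influence of a large subtree saturate. The saturation level grows by a factor $8s$ with each layer towards the requester.

\begin{theorem}\label{thm:small}
For homogeneous tasks on trees of depth $d$, with any number of suppliers, there is a deterministic, valid, $s$-bribe-proof mechanism with ratio $(64s)^{d+1}$.
\end{theorem}
\begin{proof}
Put $\kappa=8s$. A node $v$ at depth $h$, including $p$, has the level $K_v=\kappa^{d-h}$. Given $S$, define from the leaves upwards
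\[
Z_v=\sum_{j\text{ child of }v}\Big(y_j\mathbf 1[j\in S]+\frac{g_j}2\Big),\qquad f_v=e^{-Z_v/K_v},\qquad g_v=K_v(1-f_v).
\]
Note that $g_v\le\min\{Z_v,K_v\}$ and $dg_v/dZ_v=f_v\le1$. Let $F_v$ be the product of $f_u$ over the strict ancestors $u$ of $v$, and put $b_v(S)=F_vg_v$. The bonus rule is
\[
\beta_j(G,S)=4^{d+1}s\cdot b_j(S\setminus j).
\]

Removing $j$ from $S$ leaves $g_j$ unchanged. It lowers $Z$ at her successive ancestors by at most $1,\frac12,\frac14,\dots$, and all these ancestors have $K\ge\kappa$. Consequently,
\begin{equation}\label{eq:stable}
\text{removing $j$ multiplies any product of distinct factors $f_v$ by a number in }[1,e^{2/\kappa}]\subseteq[1,2].
\end{equation}

\emph{Proof of (B1).} Let $\Delta$ be the contribution of the withheld children to $Z_i$. For $\zeta\in[0,\Delta]$, evaluate the formulas on $(G',S')$ with $\zeta$ added to $Z_i$. On the nodes of $G'$, this interpolates between the values for $(G',S')$ and those for $(G,S)$. The same is true, with the same $\Delta$, after a participant of $G'$ is removed from $S$.

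Let $i=v_0,v_1,\dots$ be the path from $i$ up to $p$, and put $\gamma=\prod_hf_{v_h}=F_if_i$. The chain rule gives $dZ_{v_h}/d\zeta=2^{-h}\prod_{l<h}f_{v_l}$. If $v_h$ is a strict ancestor of $j$, then $F_j\le\prod_{l\ge h}f_{v_l}$ and $g_j\le K_{v_h}/\kappa$. Summing over these ancestors, we get
\[
-g_j\frac{dF_j}{d\zeta}=\sum_h\frac{g_jF_j}{K_{v_h}}\cdot\frac{dZ_{v_h}}{d\zeta}\le\sum_h\frac{2^{-h}\gamma}\kappa\le\frac{2\gamma}\kappa .
\]
Every $g_j$ is non-decreasing in $\zeta$, and $F_i\,dg_i/d\zeta=\gamma$. Hence $db_j/d\zeta\ge\gamma(\mathbf 1[j=i]-2/\kappa)$.

Apply this to each $j\in C$ who participates in $G'$, with the set $S\setminus j$. By \eqref{eq:stable}, the corresponding $\gamma$ is between one and two times the $\gamma$ of $S$. So, with $\gamma$ now referring to $S$, the sum of their values $b_j(S\setminus j)$ grows at rate at least $\gamma-4s\gamma/\kappa=\gamma/2$. The other members of $C$ have bonus $0$ in $G'$. By \eqref{eq:loss}, this proves (B1) when $y(S')\ge2$.

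Suppose $y(S')<2$. Since $K_v\ge1$, we have $g_v\ge1-e^{-Z_v}\ge\frac12\min\{1,Z_v\}$. By induction from the leaves, a supplier at depth $h$ whose subtree has mass $Y$ in $S$ contributes at least $4^{-(d-h)}\min\{1,Y\}$ to the $Z$ of her parent. Hence $\Delta\ge\Delta_0:=4^{-d}\min\{1,\delta\}$. For $\zeta\le\Delta_0$, every $Z_v$ is at most $y(S')+\zeta\le3$, so $\gamma\ge e^{-3/(\kappa-1)}\ge\frac12$. The left side of (B1) is therefore at least $4^{d+1}s\,\Delta_0/4=s\min\{1,\delta\}$. This suffices by \eqref{eq:loss}.

\emph{Proof of (B2).} Since $xe^{-x}\le1-e^{-x}$, the children $j$ of any node $v$ satisfy
\[
\sum_jb_j(S)=F_vf_v\sum_jg_j\le2F_vf_vZ_v\le2b_v(S).
\]
Suppliers at depth $d$ have $b_j=0$. So all suppliers together have $\sum_jb_j(S)\le2^dg_p$, where $g_p\le\min\{\kappa^d,y(S)\}$. By \eqref{eq:stable}, $b_j(S\setminus j)\le2b_j(S)$. Hence $\sum_j\beta_j\le8s(64s)^d\min\{1,y(S)\}$, and Lemma~\ref{lem:frame} applies.
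\end{proof}

Against all cartels, each cheap supplier earns a bonus for her ancestors. The rate decays with the cheap supply at the exponent $1/q$ suggested by Lemma~\ref{lem:team}.

\begin{theorem}\label{thm:full-ub}
For $\tau$ homogeneous tasks on trees of depth $d$ with at most $n$ suppliers, there is a deterministic, valid, fully bribe-proof mechanism with ratio $80d\Lambda$.
\end{theorem}
\begin{proof}
Give supplier $j$ the weight $\omega_j=\min\{1,ty_j\}$. Call her \emph{small} if $y_j<1/t$, and \emph{large} otherwise. Let $D_j$ be her set of strict descendants. Put $\varphi(x)=(1+x/(3t))^{-1/q}$ for $x\ge-1$, and define
\[
b_j=\omega(S\cap D_j)\,\varphi\big(\omega(S\setminus j)\big),\qquad
\sigma_j=\begin{cases}y_j-\min\{y_j,(1-y(S\setminus j))^+\}&\text{if $j$ is small,}\\0&\text{if $j$ is large.}\end{cases}
\]
The bonus rule is $\beta_j=16b_j+\sigma_j$.

\emph{Proof of (B1).} Each $\sigma_j$ is non-decreasing in $S$. For a small $j\in S'$, its increase equals $\mu_j(S')-\mu_j(S)$. It remains to cover the losses of the large suppliers. By \eqref{eq:loss}, these vanish unless $y(S')<2$. In that case $S'$ has at most $2t$ large members. Since also $\sum_j\mu_j(S')\le1$, their total loss is at most $2\Delta_0$, where $\Delta_0=\min\{1,t\delta\}$.

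The withheld weight is $\Delta=\omega(S\setminus S')\ge\Delta_0$. Starting from $(G',S')$, add weight $\zeta\in[0,\Delta]$ below $i$, and put $Z=\omega(S')+\zeta$. For each participant $j$ of $G'$, the first factor of $b_j$ is non-decreasing in $\zeta$, and for $j=i$ it grows at rate $1$. These first factors sum to at most $qZ$, because a supplier has at most $q$ suppliers as strict ancestors. The argument of $\varphi$ lies in $[Z-1,Z]$, and both $\varphi$ and $|\varphi'|$ are decreasing. So the sum of $b_j$ over the members of $C$ who participate in $G'$ grows at rate at least
\[
\varphi(Z)-qZ\,|\varphi'(Z-1)|=\varphi(Z)-\frac{Z\varphi(Z-1)}{A-1},\qquad\text{where }A=3t+Z .
\]
We have $\varphi(Z-1)\le\varphi(Z)A/(A-1)$ and $A/(A-1)^2\le1/(A-2)\le1/(t+Z)$. The rate is therefore at least $\varphi(Z)\,t/(t+Z)$, which is positive.

If $y(S')<2$ and $\zeta\le\Delta_0$, then $Z\le3t$ and the rate is at least $1/8$. The terms $16b_j$ then gain at least $2\Delta_0$, as required.

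\emph{Proof of (B2).} Now let $Z=\omega(S)$, so that $Z\le\min\{n,ty(S)\}$. We have
\[
\sum_jb_j\le qZ\varphi(Z-1)\le\tfrac32qZ\varphi(Z).
\]
Moreover $Z\varphi(Z)\le ty(S)\le\Lambda y(S)$ and $Z\varphi(Z)\le(3t)^{1/q}n^{1-1/q}\le3\Lambda$. Hence $16\sum_jb_j\le72q\Lambda\min\{1,y(S)\}$.

For a small supplier, $\sigma_j=\min\{y_j,(y_j+y(S\setminus j)-1)^+\}\le y_j\min\{1,y(S)\}$. Small suppliers exist only if $t<\tau$. In that case $t\ge n^{1/d}/2$, so their total mass is at most $n/t=\Lambda(n^{1/d}/t)^{d/q}\le4\Lambda$. Since $(72q+4)\Lambda\le80d\Lambda-1$, Lemma~\ref{lem:frame} applies.
\end{proof}

\section{Networked Procurement Auction for Heterogeneous Goods}\label{sec:het}

All single-task lower bounds hold for heterogeneous goods, as noted in Section~\ref{sec:model}. On trees, the mechanisms also carry over, with an extra factor equal to the number of tasks.

\begin{theorem}\label{thm:het}
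For $k$ heterogeneous tasks on trees of depth $d\ge2$, there is a deterministic, valid, $s$-bribe-proof mechanism with ratio $k(64s)^{d+1}$. With at most $n$ suppliers, there is a deterministic, valid, fully bribe-proof mechanism with ratio $80kd\,n^{1-1/(d-1)}$.
\end{theorem}
\begin{proof}
Take $\beta$ and $\rho$ from Theorem~\ref{thm:small} or~\ref{thm:full-ub} with $\tau=1$. For each task $e$, run Alg.~\ref{alg} with $w=\bar v(e)/\rho$, admitting to $S_z$ only suppliers whose bundle contains $e$. Hire every supplier who wins at least one run. For $e\in a_j$, let $\lambda_{j,e}$ be the minimum of $\bar v(e)/\rho$ and the costs of the other participants able to do $e$. Pay each participant her bonuses from all runs. Pay each hired supplier, in addition, her critical cost $\max_e\lambda_{j,e}$.

Her utility is $\max_e(\lambda_{j,e}-c_j)^+$ plus the bonuses. So IR holds, and the true cost is optimal for fixed invitations. The term $(\lambda_{j,e}-c_j)^+$ equals $\int\mu_j\,dz$ in the run for $e$. When invitations are restored, the maximum of these terms falls by at most the sum of their falls. Integrating (B1) and summing over $e$ therefore gives \eqref{eq:bp}, and hence IC.

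The critical cost of a hired supplier is attained at a task $e$ that she wins, and we charge it to $e$. By (B2), each outsourced task $e$ is charged at most $\bar v(e)$, bonuses included, and other tasks are charged nothing. This gives WBB. Finally, the cost of whoever performs $e$ in its run is at most $\rho$ times the cheapest way to get $e$ done. That is at most $\rho\cdot\mathrm{OPT}$, so the ratio is $k\rho$.
\end{proof}

Without restrictions on the network, the best ratio against all cartels is linear in the number of suppliers. Up to a constant factor, nothing beats giving every supplier the whole saving, as in the team mechanism of Groves \cite{groves1973}.

\begin{theorem}\label{thm:linear}
For homogeneous or heterogeneous tasks on arbitrary networks with at most $n\ge2$ suppliers, the best ratio of a valid, fully bribe-proof mechanism is between $n/32$ and $n$.
\end{theorem}
\begin{proof}
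For the upper bound, divide all reserves by $n$. Choose an allocation that maximizes the saving $W=Y-\sum_jc_j\pi_j$, where $Y$ is the reduced reserve cost of the outsourced tasks. Pay each participant $i$ the amount $Y-\sum_{j\ne i}c_j\pi_j$. Her utility is the saving evaluated at her true cost. It is maximized by reporting that cost and inviting everyone, and it is then $W\ge0$. Withholding invitations cannot raise $W$, so it raises nobody's utility. The payments total at most $nW+\sum_jc_j\pi_j\le nY$, which gives WBB. The ratio is $n$, by the last step in the proof of Lemma~\ref{lem:frame}.

For the lower bound, take a single task. Put $q=\lceil\log_2n\rceil$ and $m=\lfloor n/(q+1)\rfloor\ge1$. Attach to $p$ a total of $m$ paths, each with $q$ dear suppliers followed by a free one. The paths are the teams and the dear suppliers are the switches.

Suppose one team survives, and let $i$ be one of its switches. For every positive cost of $i$ we have $\mathrm{OPT}=0$. So she receives no work, and by IC her utility $u_i$ is the same for all positive costs. With a small cost $\varepsilon>0$, she could withhold her invitation and report $1/(2\rho)$. By Lemma~\ref{lem:resp} and IR, this earns at least $\frac12(\frac1{2\rho}-\varepsilon)$. Hence $u_i\ge1/(4\rho)$ and $R_1\ge q/(4\rho)$. Since $n^{1/q}\le2$, Lemma~\ref{lem:team} gives
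\[
1\ge R_m\ge\Big(\frac n{2(q+1)}\Big)^{1-1/q}\frac q{4\rho}\ge\frac{n}{4(q+1)}\cdot\frac q{4\rho}\ge\frac n{32\rho}.\qedhere
\]
\end{proof}

For heterogeneous goods, the mechanism in this proof solves a weighted set cover problem, which is NP-hard. None of our lower bounds uses a complexity assumption.

\section{Conclusion and Discussion}

We have studied what it costs to replace the indifference of inviters in \cite{guo2022} by an incentive that withstands bribes. Rewards that deter one bribe become the target of another, and under a fixed budget this forces the requester to reject very cheap suppliers. Two colluding suppliers already make the ratio superpolynomial in the depth on layered networks. On trees with homogeneous goods, we determined the best ratio up to a constant in the exponent for cartels of size $s\ge3$ and depth $d\ge4$. For unrestricted cartels on such trees, we determined it up to a constant factor at each fixed depth.

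Three questions remain open. We have no upper bound matching Theorem~\ref{thm:pair}, and on networks other than trees we know no bound that is independent of the number of suppliers. We do not know whether two colluding suppliers force a superpolynomial ratio on trees. Finally, we do not know whether the factor $k$ in Theorem~\ref{thm:het} is necessary.

\begin{thebibliography}{99}

\bibitem{chen2022} H.~Chen, X.~Deng, Y.~Wang, Y.~Wu, and D.~Zhao. Sybil-proof diffusion auction in social networks. arXiv:2211.01984, 2022.

\bibitem{clarke1971} E.~H. Clarke. Multipart pricing of public goods. \emph{Public Choice}, 11:17--33, 1971.

\bibitem{fang2023} Y.~Fang, M.~Zhang, J.~Liu, B.~Khoussainov, and M.~Xiao. Multi-unit auction over a social network. arXiv:2302.08924, 2023.

\bibitem{goldberg2005} A.~V. Goldberg and J.~D. Hartline. Collusion-resistant mechanisms for single-parameter agents. In \emph{SODA}, 2005.

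\bibitem{groves1973} T.~Groves. Incentives in teams. \emph{Econometrica}, 41:617--631, 1973.

\bibitem{guo2022} Y.~Guo, D.~Hao, and B.~Li. Combinatorial procurement auction in social networks. arXiv:2208.14591, 2022.

\bibitem{guo2025} Y.~Guo, D.~Hao, B.~Li, M.~Xiao, and B.~Khoussainov. Strategyproofness and monotone allocation of auction in social networks. arXiv:2507.14472, 2025.

\bibitem{jeong2024} S.~E. Jeong and J.~Lee. The groupwise-pivotal referral mechanism: Core-selecting referral strategy-proof mechanism. \emph{Games and Economic Behavior}, 143:191--203, 2024.

\bibitem{li2020} B.~Li, D.~Hao, and D.~Zhao. Incentive-compatible diffusion auctions. arXiv:2001.06975, 2020.

\bibitem{li2017} B.~Li, D.~Hao, D.~Zhao, and T.~Zhou. Mechanism design in social networks. In \emph{AAAI}, pages 586--592, 2017.

\bibitem{schummer2000} J.~Schummer. Manipulation through bribes. \emph{Journal of Economic Theory}, 91:180--198, 2000.

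\bibitem{takanashi2019} S.~Takanashi, T.~Kawasaki, T.~Todo, and M.~Yokoo. Efficiency in truthful auctions via a social network. arXiv:1904.12422, 2019.

\bibitem{tang2023} P.~Tang and Y.~Zhang. Collusion-proof and Sybil-proof reward mechanisms for query incentive networks. arXiv:2302.06061, 2023.

\bibitem{zhang2026} X.~Zhang, Z.~Li, Y.~Cao, Y.~Huang, and H.~Wang. Probabilistic mechanism design in diffusion auctions. arXiv:2605.17221, 2026.

\end{thebibliography}
\end{document}
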